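# Learning from Classifiers: The Exact Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan proved that a class of languages is Ex-learnable if a strongly consistent and conservative classifier answers all finite lists of membership questions with a constant number of mind changes. We allow $f(n)$ mind changes on lists of length $n$, where $f$ is an arbitrary function, and determine exactly when learnability still follows. It does iff no recursive function below $f$ tends to infinity, or $f(n)=0$ for some $n\ge1$, or $f(n)\le1$ for some $n\ge3$. In these cases the learner can also be made consistent, conservative and set-driven, with decision procedures as hypotheses. Some of these bounds tend to infinity and cover classes that no constant bound covers. For learners that need not be computable, the same characterisation holds with $2$ in place of $3$.

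**Keywords.** Inductive inference; Multiclassification; Mind changes; Consistency; Conservativeness.

## 1 Introduction

In Gold's model of inductive inference [Gol67], a machine reads an enumeration of a language and conjectures grammars for it. It Ex-learns the language if its conjectures stabilise on a correct grammar, and BC-learns it if almost all of them are correct [CL82,OW82]. A classifier only has to find out in the limit whether the language has certain properties; see for example [WS95,CKSS04].

Jain, Martin and Stephan [JMS13] linked the two models by asking a classifier which numbers in a given finite list belong to the language. The classifier is consistent if each answer agrees with a language in the class that contains the data, and conservative if it keeps an answer while this remains so. It is strongly consistent if, in addition to being consistent, it answers all sufficiently large lists according to one language when the data are fixed.

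Their main link between the models is [JMS13, Theorem 13]: strong consistency, conservativeness and a constant bound on mind changes together imply that the class is Ex-learnable and consists of recursive languages. With at most one mind change, consistency alone implies Ex-learnability [JMS13, Corollary 15]. With two, consistency and conservativeness do not even imply BC-learnability [JMS13, Theorem 11]. We know of no later strengthening of these results.

A longer list of questions should arguably be allowed more mind changes. We therefore replace the constant in their Theorem 13 by an arbitrary function $f$ of the length of the list. Our main result is that the implication then holds *if and only if* one of the following conditions is met.

- No recursive function $g\le f$ tends to infinity.
- $f(n)=0$ for some $n\ge1$.
- $f(n)\le1$ for some $n\ge3$.

The first condition admits all constants, and also unbounded functions such as the inverse of the busy beaver function. The third restricts the mind changes on lists of a single length. Whenever the implication holds, we obtain a stronger conclusion: the learner is consistent, conservative and set-driven, and it outputs decision procedures.

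These constraints on learners are studied in [Ang80,KS95,LZ96,BBD+20]. Jain and Kinber [JK12] consider arbitrarily slowly growing recursive bounds on the mind changes of learners, measured against the index of the target language. We credit the arguments that we adapt where they are used.

Section 2 contains the definitions. In Section 3, Theorem 8 strengthens [JMS13, Theorem 11] with a class that defeats noncomputable learners and all finite teams of computable ones. Section 4 gives the positive results. Theorem 11 weakens the bound on mind changes, Theorem 12 weakens strong consistency, and Theorem 13 shows that [JMS13, Corollary 15] needs only lists of length three. In Section 5, Theorem 14 shows that length two is not enough, Theorem 15 is the characterisation, and Theorem 16 shows that it covers new classes.

## 2 Definitions and examples

### 2.1 Notation and learnability

We follow the notation of [JMS13]. The length of a sequence $\sigma$ is $\mathrm{len}(\sigma)$, its initial segment of length $i$ is $\sigma_{|i}$, and the set of numbers in it is $\mathrm{cnt}(\sigma)$. Concatenation is written $\diamond$. Two sequences are *comparable* if one is an initial segment of the other. Functions on $\mathbb N$ are treated as infinite sequences.

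We code $\mathbb N^\star$ bijectively onto $\mathbb N$ by
$$c(z)=\sum_{j<\mathrm{len}(z)}2^{z(0)+\dots+z(j)+j}.$$
The empty sequence has code $0$, proper extensions have larger codes, and $c(z)$ exceeds every entry of $z$. For $h:\mathbb N\to\mathbb N$, put $R_h=\{c(h_{|i})\mid i\in\mathbb N\}$. These are variants of the retraceable sets used in [JMS13].

A *language* is an r.e. subset of $\mathbb N$. A *text* for $L$ is an infinite sequence $t$ over $\mathbb N\cup\{\#\}$ with $\mathrm{cnt}(t)=L$. A finite sequence $\sigma$ over this alphabet is *for* $L$ if $\mathrm{cnt}(\sigma)\subseteq L$. It is *for* a class $\mathcal L$ of languages if it is for some member of $\mathcal L$.

A *general learner* is a partial function from finite sequences to indices of languages, and a *learner* is a partial computable one. To learn $\mathcal L$, it must be defined on all sequences for $\mathcal L$ and succeed on every text for every $L\in\mathcal L$. Success means convergence to an index of $L$ for *Ex*, almost all outputs being indices of $L$ for *BC*, and almost all outputs being indices of finite variants of $L$ for *BC$^*$*.

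**Definition 1.** An Ex-learner $M$ for $\mathcal L$ is *well behaved* if the following hold for all $\sigma$ for $\mathcal L$.

- $M(\sigma)$ depends only on $\mathrm{cnt}(\sigma)$.
- $M(\sigma)$ is given as a decision procedure for a set $H\supseteq\mathrm{cnt}(\sigma)$.
- If $\sigma\diamond x$ is for both $\mathcal L$ and $H$, then $M(\sigma\diamond x)=M(\sigma)$.

### 2.2 Classification

We use only membership predicates, so our classifiers are the In-classifiers of [JMS13]. A *task* is a finite sequence $\tau$ of numbers. For a set $X$, let $X[\tau]$ be the sequence of values of the characteristic function of $X$ on $\tau$. Put $\tau_n=(0,\dots,n-1)$. A statement holds *for all large* $\tau$ if it holds for all tasks that include some fixed finite set.

Given $\mathcal L$, an answer to $\tau$ is *possible at* $\sigma$ if it equals $L[\tau]$ for some $L\in\mathcal L$ containing $\mathrm{cnt}(\sigma)$. An impossible answer stays impossible when $\sigma$ is extended.

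**Definition 2** ([JMS13]). A *classifier for* $\mathcal L$ is a partial computable function $C$ such that $C(\sigma,\tau)\in\{0,1\}^{\mathrm{len}(\tau)}\cup\{?\}$ whenever $\sigma$ is for $\mathcal L$, and $C(t_{|i},\tau)$ converges to $L[\tau]$ whenever $t$ is a text for $L\in\mathcal L$.

- $C$ is *consistent* if $C(\sigma,\tau)$ is possible at $\sigma$, for all $\tau$ and all $\sigma$ for $\mathcal L$.
- $C$ is *conservative* if $C(\sigma\diamond x,\tau)=C(\sigma,\tau)$ whenever $C(\sigma,\tau)$ is possible at $\sigma\diamond x$.
- $C$ is *strongly consistent* if it is consistent and each $\sigma$ for $\mathcal L$ has a language $X_\sigma\supseteq\mathrm{cnt}(\sigma)$ with $C(\sigma,\tau)=X_\sigma[\tau]$ for all large $\tau$. It is so *within class* if always $X_\sigma\in\mathcal L$.

For a finite sequence or text $\sigma$, let $\mathrm{mc}_C(\sigma,\tau)$ be the number of $i<\mathrm{len}(\sigma)$ with $C(\sigma_{|i},\tau)\ne C(\sigma_{|i+1},\tau)$. We say that $C$ makes at most $k$ mind changes on $\tau$ if $\mathrm{mc}_C(\sigma,\tau)\le k$ for all $\sigma$ for $\mathcal L$.

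In [JMS13] the bound is imposed on all sequences. Our convention makes the positive results stronger. The counterexamples in Theorems 8 and 14 obey their bounds on all sequences, so Theorem 15 holds under either convention. Theorem 16 uses ours.

**Definition 3.** Let $f:\mathbb N\to\mathbb N$. A class is *$f$-classifiable* if it has a strongly consistent and conservative classifier that, for all $n$, makes at most $f(n)$ mind changes on every task of length $n$. The function $f$ is *slow* if no recursive function $g\le f$ tends to infinity.

### 2.3 Examples

Slow functions need not be bounded.

**Example 4.** *Every function that takes some value infinitely often is slow. Now let $b$ be strictly increasing with no recursive upper bound, and put $f(n)=4+|\{j\mid b(j)\le n\}|$. Then $f$ is nondecreasing and tends to infinity. It is slow: if $g\le f$ were recursive and unbounded, the least $n$ with $g(n)\ge j+5$ would be a recursive upper bound on $b(j)$.*

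A bound may also depend on the language, a situation that Theorem 11 will cover.

**Example 5.** *For the class of all finite sets, consider the classifier $C(\sigma,\tau)=\mathrm{cnt}(\sigma)[\tau]$ of [JMS13, Example 4]. It is strongly consistent and conservative. It obeys no constant bound, but on a text for $L$ it makes at most $|L|$ mind changes, whatever the task.*

## 3 Classification without BC-learnability

We begin with a way to build classifiers. Suppose that $\mathcal L\neq\emptyset$ and that the set of answers to $\tau$ possible at $\sigma$ can be computed from $\sigma$ and $\tau$. A *rule* is an algorithm that chooses a possible answer whenever there is one.

The *lazy classifier* of a rule starts with the rule's choice at the empty sequence. When its current answer becomes impossible, it adopts the rule's current choice. In all other cases, and when no answer is possible, it keeps its answer. It is consistent and conservative, and never returns to an abandoned answer. Convergence to the correct answer has to be checked separately.

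**Proposition 6.** *Suppose that each $\sigma$ for $\mathcal L$ has a language $Y_\sigma\supseteq\mathrm{cnt}(\sigma)$ such that the rule chooses $Y_\sigma[\tau]$ for all large $\tau$. Then the lazy classifier is strongly consistent. It is so within class if always $Y_\sigma\in\mathcal L$.*

*Proof.* Fix $\sigma$. Consider tasks $\tau$ that include $\mathrm{cnt}(\sigma)$ and are large enough for all initial segments of $\sigma$. An answer $Y_\rho[\tau]$ adopted at an initial segment $\rho$ is that of a member of $\mathcal L$, and it decides every element of $\mathrm{cnt}(\sigma)$. So it is possible at a later initial segment $\rho'$ iff $\mathrm{cnt}(\rho')\subseteq Y_\rho$. Hence the segments at which answers are adopted do not depend on $\tau$. Take $X_\sigma=Y_\rho$ for the last of them. □

The next proposition combines a strongly consistent classifier with one that makes few mind changes.

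**Proposition 7.** *Let $C_0$ and $C_1$ be lazy classifiers for $\mathcal L$, where $C_0$ makes at most two mind changes on every task and $C_1$ is strongly consistent within class. Let $g$ be recursive and tend to infinity, with $g(n)\ge2$ for $n\ge3$. Then $\mathcal L$ has a conservative classifier, strongly consistent within class, that agrees with $C_0$ on tasks of length at most $2$ and makes at most $g(n)$ mind changes on tasks of length $n\ge3$.*

*Proof.* For $\tau$ of length $n$, let $C(\sigma,\tau)=C_1(\sigma,\tau)$ if $n\ge3$ and $\mathrm{mc}_{C_1}(\sigma,\tau)<g(n)-2$. Otherwise let $C(\sigma,\tau)=C_0(\sigma,\tau)$.

Along a text, $C$ switches at most once from $C_1$ to $C_0$, so it is a consistent classifier for $\mathcal L$. A switch occurs only when $C_1$ changes its mind, and then the previous answer is impossible. Thus $C$ is conservative.

Let $n\ge3$. If $g(n)=2$, then $C$ follows $C_0$ throughout. Otherwise it makes at most $g(n)-3$ mind changes before the switch, one at the switch and two after it. Finally, for fixed $\sigma$, all large tasks satisfy $n\ge3$ and $g(n)-2>\mathrm{len}(\sigma)$. On them $C$ agrees with $C_1$ at $\sigma$, so $C$ is strongly consistent within class. □

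Part 1 of the next theorem, together with either part 3 or part 4, strengthens [JMS13, Theorem 11]. Two mind changes are optimal by Theorem 13. The class resembles that of [JMS13, Theorem 10]; the added initial intervals make conservative classification possible.

**Theorem 8.** *There is a class $\mathcal A$ of infinite recursive languages with the following properties.*

1. *Some consistent and conservative classifier for $\mathcal A$ makes at most two mind changes on every task.*
2. *$\mathcal A$ is $g$-classifiable, with strong consistency within class, for every recursive $g$ that tends to infinity and satisfies $g(1)\ge1$ and $g(n)\ge2$ for $n\ge2$.*
3. *No general learner BC$^*$-learns $\mathcal A$.*
4. *$\mathcal A$ is not a union of finitely many BC-learnable classes.*

*Proof.* Put
$$A_h=\{x\mid x<h(0)\}\cup R_h,\qquad \mathcal A=\{\mathbb N\}\cup\{A_h\mid h\text{ is recursive}\}.$$
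The set $A_h\cap[0,r]$ depends only on the values $\min(h(i),r+1)$ for $i\le r$. So the possible answers can be computed.

Call the answer $\mathbb N[\tau]$ *full*, and let $m$ be the largest number in $\tau$. Every member contains $0$, so we may assume $m\ge1$. We claim:

(†) Once a datum $y\ge m$ has appeared, at most one answer other than the full one is possible.

Indeed, a member that contains $y$ and misses a number in $\tau$ is some $A_h$ with $h(0)\le m$. Then $y$ codes a nonempty initial segment of $h$. Longer segments have codes above $m$, so $y$ determines $A_h\cap[0,m]$.

It follows that a lazy classifier converges correctly if its rule chooses the full answer only when no other is possible. If the correct answer is full, it is the only possible one once all numbers in $\tau$ have appeared. If it is not full, the full answer is never adopted, and (†) eventually applies because the target is infinite.

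For part 1, let $C_0$ be the lazy classifier of the following rule. If all data are below $m$, choose $A_h[\tau]$ for $h=m\diamond0^\infty$. This answer is possible and not full, since $A_h\cap[0,m]=[0,m-1]$. Otherwise choose the possible answer that is not full if there is one, and the full answer if there is none. The initial answer remains possible until a datum $y\ge m$ appears. By (†), at most two answers are adopted from then on.

For part 2, let $C_1$ use the following rule. Put $Y_\sigma=A_h$, where $h=a\diamond0^\infty$ and $a=1+\max(\mathrm{cnt}(\sigma)\cup\{0\})$. Choose $Y_\sigma[\tau]$ unless it is full, and otherwise follow the rule of $C_0$. As $Y_\sigma\ne\mathbb N$, the first choice is made for all large $\tau$. Now apply Propositions 6 and 7. On tasks of length one, $C_0$ makes at most one mind change because there are only two answers.

Part 3 uses Gold's argument [Gol67]. Suppose that $M$ BC$^*$-learns $\mathcal A$, and let $\sigma_0$ be empty. Given $\sigma_i$, choose a member $A_h$ containing $\mathrm{cnt}(\sigma_i)\cup\{i\}$. Since $A_h$ is coinfinite, $\sigma_i\diamond i$ has an extension $\sigma_{i+1}$ on which $M$ conjectures a coinfinite set. The union of the $\sigma_i$ is a text for $\mathbb N$ on which $M$ fails.

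For part 4, recall Smith's theorem that the class of all recursive functions is not a finite union of classes that are BC-learnable from their successive values [Smi82]. For a recursive function $u$, we have $A_{0\diamond u}=R_{0\diamond u}$. The values of $u$ effectively yield a text for this language, and any index of the language effectively yields a program for $u$. A finite cover of $\mathcal A$ by BC-learnable classes would therefore contradict Smith's theorem. □

## 4 From classification to Ex-learnability

We first show that a chain of answers of a consistent and conservative classifier cannot describe a proper superset of the target.

**Proposition 9.** *Let $C$ be a consistent and conservative classifier for $\mathcal L$, and let $\sigma$ be for $L\in\mathcal L$. Let $I\subseteq\mathbb N$ be such that the answers $C(\sigma,\tau_m)$, $m\in I$, are pairwise comparable. Let $X$ be the set of positions at which one of these answers has a $1$. Then $L\subseteq X$ implies $L=X$.*

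*Proof.* Suppose that $L\subsetneq X$. Choose $m\in I$ such that $v=C(\sigma,\tau_m)$ has a $1$ at a position outside $L$. Let $\sigma'$ be any extension of $\sigma$ that is for $L$. For some $m'\ge m$ in $I$, the answer $C(\sigma,\tau_{m'})$ has a $1$ at every element of $\mathrm{cnt}(\sigma')$. By consistency it is the answer of some member of $\mathcal L$, and this member shows that $v$ is possible at $\sigma'$. So $C$ keeps the wrong answer $v$ on every text for $L$ that extends $\sigma$, a contradiction. □

Say that $C$ *locks on* $L$ if there is a $\sigma$ for $L$ with $C(\sigma,\tau_n)=L[\tau_n]$ for almost all $n$. The next proof extracts tell-tale sets in the sense of [Ang80] from the classifier. It then learns by enumeration, as is usual for indexed families (see [LZ96]).

**Proposition 10.** *Let $C$ be a consistent and conservative classifier for $\mathcal L$. Suppose that $C$ locks on all members of $\mathcal L$, except perhaps one recursive member $E$ that has no proper subset in $\mathcal L$. Then $\mathcal L$ has a well behaved Ex-learner.*

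*Proof.* For $\sigma$ for $\mathcal L$ and $n\in\mathbb N$, let $I$ be the longest interval beginning at $n$, possibly infinite, on which the answers $C(\sigma,\tau_m)$ are pairwise comparable. Let $H_{\sigma,n}$ be the corresponding set $X$ of Proposition 9. It is decidable uniformly in $\sigma$ and $n$: for $m=\max(n,x+1)$, we have $x\in H_{\sigma,n}$ iff $m\in I$ and $C(\sigma,\tau_m)(x)=1$.

List all pairs $(\mathrm{cnt}(\sigma),H_{\sigma,n})$ effectively as $(D_p,H_p)$, $p\in\mathbb N$, adding $(\emptyset,E)$ if there is an exception. For $\sigma$ not for $\mathcal L$ the procedure for $H_{\sigma,n}$ may be partial, but it will never be run on data for $\mathcal L$.

Say that $p$ *fits* a set $S$ if $D_p\subseteq S\subseteq H_p$. By Proposition 9 and the assumption on $E$, if $p$ fits $L\in\mathcal L$ then $H_p=L$. By the locking assumption, every member is fitted by some $p$.

On input with content $S$, the learner looks for the least $p\le|S|$ that fits $S$. It outputs a fixed decision procedure for $H_p$ if such a $p$ exists and

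(‡) every $q<p$ with $D_q\subseteq H_p$ satisfies $D_q\subseteq S$.

Otherwise it outputs a fixed decision procedure for $S$. The first two conditions of Definition 1 clearly hold.

The third is clear when the hypothesis is the procedure for $S$. Suppose that it is the procedure for $H_p$, and that the content grows to $S'\subseteq H_p$. Then $p$ fits $S'$ and (‡) persists. If some $q<p$ fitted $S'$, then (‡) would give $D_q\subseteq S$, so $q$ would fit $S$, contrary to the choice of $p$. Thus the output does not change.

Consider a text for $L\in\mathcal L$. If $L$ is finite, then eventually $S=L$, and both kinds of output are correct. If $L$ is infinite, let $p$ be least that fits $L$. Eventually $|S|\ge p$, and $S$ contains every $D_q\subseteq L$ with $q\le p$. Eventually $S$ also contains an element of $L\setminus H_q$ for each $q<p$ with $D_q\subseteq L$. From then on the output is the procedure for $H_p=L$. □

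We can now strengthen [JMS13, Theorem 13]. A bound is needed only on one text per language and for infinitely many of the tasks $\tau_n$, and it may depend on the language. The observation that a change of $X_\sigma$ forces a mind change on all large tasks comes from the proof in [JMS13].

**Theorem 11.** *Let $C$ be a strongly consistent and conservative classifier for $\mathcal L$. Suppose that every $L\in\mathcal L$ has a text $t$ such that $\mathrm{mc}_C(t_{|n},\tau_n)$ does not tend to infinity with $n$. Then $\mathcal L$ has a well behaved Ex-learner. In particular, this holds if $\mathcal L$ is $f$-classifiable for a slow $f$.*

*Proof.* Fix $L$ and $t$, and write $X_i$ for $X_{t_{|i}}$. If $X_i\ne X_{i+1}$, then $C(t_{|i},\tau_n)\ne C(t_{|i+1},\tau_n)$ for almost all $n$. Infinitely many such $i$ would make $\mathrm{mc}_C(t_{|n},\tau_n)$ tend to infinity. So there is a $j$ with $X_i=X_j$ for all $i\ge j$.

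Since $\mathrm{cnt}(t_{|i})\subseteq X_i$ for all $i$, we have $L\subseteq X_j$. Proposition 9 gives $L=X_j$. Thus $C$ locks on $L$, and Proposition 10 applies.

For the last assertion, take a recursive text $t$ for $L$. The function $n\mapsto\mathrm{mc}_C(t_{|n},\tau_n)$ is recursive and bounded by $f$, so it does not tend to infinity. □

Strong consistency can be relaxed too: the answers at $\sigma$ may alternate forever between finitely many sets. They may not, however, deviate from those sets at even one number. Indeed, for fixed $\sigma$ and large $\tau$, the classifier $C_0$ of Theorem 8 differs from $\mathbb N[\tau]$ only at the largest number in $\tau$.

**Theorem 12.** *Let $C$ be a consistent and conservative classifier for $\mathcal L$. Suppose that each $\sigma$ for $\mathcal L$ has a finite family $\Lambda_\sigma$ of sets such that $C(\sigma,\tau_n)\in\{X[\tau_n]\mid X\in\Lambda_\sigma\}$ for almost all $n$. Suppose also that each $L\in\mathcal L$ has a text $t$ with $\sup_n\mathrm{mc}_C(t,\tau_n)<\infty$. Then $\mathcal L$ has a well behaved Ex-learner.*

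*Proof.* We may assume that each $X\in\Lambda_\sigma$ satisfies $C(\sigma,\tau_n)=X[\tau_n]$ infinitely often. Fix $L$ and $t$, and let $k$ be the supremum. By Proposition 9, if $\sigma$ is for $L$, then each $X\in\Lambda_\sigma\setminus\{L\}$ misses an element of $L$. Choose increasing initial segments $\sigma_0,\dots,\sigma_{k+1}$ of $t$ such that $\sigma_{i+1}$ contains such an element for every $X\in\Lambda_{\sigma_i}\setminus\{L\}$.

For almost all $n$ and all $i\le k$, if $C(\sigma_i,\tau_n)$ is wrong, then it is impossible at $\sigma_{i+1}$, which forces a mind change. A conservative classifier never abandons a correct answer. So if $C(\sigma_k,\tau_n)$ were wrong for such an $n$, the earlier answers would be wrong too, giving $k+1$ mind changes. Hence $C$ locks on $L$, and Proposition 10 applies. □

The last result of this section assumes nothing about long tasks. Part 1 strengthens [JMS13, Corollary 15]. Separating the numbers that identify a member from those that do not is an idea from the proof of [JMS13, Theorem 14].

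**Theorem 13.** *Suppose that, on tasks of one fixed length $n$, a partial computable $C$ classifies $\mathcal L$ consistently with at most one mind change.*

1. *If $n\ge3$, then some learner Ex-learns $\mathcal L$. Moreover, each member has a finite subset contained in no other member, except perhaps one recursive member that has no proper subset in $\mathcal L$.*
2. *If $n\ge2$, then some general learner Ex-learns $\mathcal L$.*

*Proof.* By padding tasks, we may assume $n=3$ in part 1 and $n=2$ in part 2. Say that a sequence $\sigma$ for $\mathcal L$ *settles* $x$ if all members containing $\mathrm{cnt}(\sigma)$ agree on $x$. Since an answer given after a mind change is final, we have:

(§) If $C(\sigma,\tau)\ne C((),\tau)$, then $\sigma$ settles every number in $\tau$.

For part 1, let $E$ be the set of numbers that belong to at least two members. We claim that each member $L\ne E$ has a finite subset contained in no other member. This is clear if $L\not\subseteq E$.

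Otherwise choose $y\in E\setminus L$, and choose $y'$ on which two members containing $y$ disagree. The sequence $(y)$ does not settle $y'$. By (§) and consistency, for every $x$, the initial answer to $(y,y',x)$ gives $y$ the value $1$.

On a text for $L$, some initial segment $\sigma$ yields an answer to $(y,y',y')$ that gives $y$ the value $0$. By (§), no member containing $\mathrm{cnt}(\sigma)$ contains $y$. So for every $x$, the answer at $\sigma$ to $(y,y',x)$ differs from the initial one. By (§) again, $\sigma$ settles every $x$. This proves the claim.

If $E\in\mathcal L$, the claim shows that $E$ has no proper subset in $\mathcal L$. In that case $E$ is also recursive. Indeed, Beigel's Nonspeedup Theorem (see [GM98]) states that $X$ is recursive if, for some $r\ge1$, an algorithm enumerates for each task $\tau$ of length $r$ at most $r$ answers, including $X[\tau]$. Running $C$ on a recursive text for $E$ gives such an algorithm.

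Put $K_\sigma=\{x\mid C(\sigma,(x,x,x))=(1,1,1)\}$. If $E\in\mathcal L$ and $\mathrm{cnt}(\sigma)\subseteq E$, the learner conjectures $E$. Otherwise it conjectures $K_{\sigma_{|j}}$ for the least $j$ such that $K_{\sigma_{|j}}$ and $K_\sigma$ agree below $\mathrm{len}(\sigma)$.

This learns $E$ if $E$ is a member. On a text $t$ for a member $L\ne E$, the first clause eventually does not apply. By the claim and consistency, $K_{t_{|j}}=L$ for almost all $j$, and the learner converges to its conjecture for the least such $j$.

For part 2, let $L'\subsetneq L$ be members with $L'[\tau]\ne L[\tau]$. No sequence for $L'$ settles all of $\tau$, so $C((),\tau)=L'[\tau]$ by (§).

Suppose that $L$ has two distinct proper subsets $L_1,L_2\in\mathcal L$, say with $x\in L_2\setminus L_1$. Choose $y\in L\setminus L_2$ and put $\tau=(x,y)$. Then $L_1[\tau]=C((),\tau)=L_2[\tau]$, a contradiction. So each member $L$ has a subset $D_L$ of size at most one that lies in no member properly contained in $L$. As in [Ang80], a general learner succeeds by conjecturing the first $L$ in a fixed list of $\mathcal L$ with $D_L\subseteq\mathrm{cnt}(\sigma)\subseteq L$, whenever there is one. □

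## 5 The exact limits on mind changes

We first show that the number three in Theorem 13 is optimal, even under strong assumptions on the longer tasks. The proof forces mind changes of a learner in the classical way (see [Gol67,CS83]), while keeping the underlying tree decidable.

**Theorem 14.** *There is a class $\mathcal B$ of infinite recursive languages that no learner Ex-learns, with the following property. It is $g$-classifiable, with strong consistency within class, for every recursive $g$ that tends to infinity and satisfies $g(1),g(2)\ge1$ and $g(n)\ge2$ for $n\ge3$.*

*Proof.* Let $M_0,M_1,\dots$ enumerate all learners. For $z\in\mathbb N^\star$, let $\hat z$ list the codes of the initial segments of $z$ in increasing order.

For each $e$ we define a chain of sequences, called *forks*, beginning with $z_0=(e)$. Given $z_s$, search for $b\in\{0,1\}$ and $r\in\mathbb N$ such that, for $w=z_s\diamond b\diamond0^r$, the values $M_e(\hat z_s)$ and $M_e(\hat w)$ are defined and different. If they are found, put $z_{s+1}=w\diamond0^u$, where $u$ is the number of steps spent on $e$ so far. This padding makes the set of forks recursive.

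Let $T$ be the tree whose root $()$ has the children $(e)$, $e\in\mathbb N$. Every other node $z$ has the child $z\diamond0$, and also the child $z\diamond1$ if $z$ is a fork. Put
$$\mathcal B=\{R_h\mid h\text{ is an infinite branch of }T\}.$$
Every branch is eventually $0$ or is the union of an infinite chain of forks, so it is recursive.

If the chain for $e$ is infinite, with union $h$, then $M_e$ does not converge on the increasing text for $R_h$. Suppose that the chain ends at $z_s$, and consider the increasing texts for the two branches $z_s\diamond b\diamond0^\infty$. Either $M_e$ is undefined somewhere on them, or it converges to the same index on both. In all cases $M_e$ fails to Ex-learn $\mathcal B$.

We now identify nodes with their codes. For data for $\mathcal B$, let $z$ be the longest node seen, or the root if there is none. The members containing the data correspond to the branches through $z$. Let $d$ be the largest length of a sequence coded in $\tau$.

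The possible answers can be computed, because $T$ is recursive, has no leaves and is binary below the root, and because all subtrees of the root that avoid $\tau$ give the same answer. Once $\mathrm{len}(z)\ge d$, only one answer is possible. So every lazy classifier converges correctly.

Let $C_1$ choose the answer of the branch $z\diamond0^\infty$. It is strongly consistent within class by Proposition 6. By Proposition 7, it remains to find a lazy $C_0$ with at most two mind changes on all tasks, and at most one on tasks of length at most two.

For tasks of length at least three, start with any possible answer. It remains possible while $z=()$. For $z\ne()$, choose a branch through $z$ and through all forks of length less than $d$ that extend $z$; these forks form a chain. If the resulting answer later becomes impossible, the new longest node $z'$ is off this branch. Then no fork of length less than $d$ equals or extends $z'$, so only one answer is possible. This gives at most two mind changes.

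A task of length one, or a pair with an entry outside $T$, has at most two possible answers. For a pair $(x,y)$ of nodes of $T$, we choose an initial answer such that only one answer remains once it becomes impossible. Let $w$ be the longest common initial segment of $x$ and $y$.

- *Case 1: $x$ and $y$ are comparable, say $y$ extends $x$.* Start with $(1,1)$. When this becomes impossible, $z$ is incomparable with $y$. Then $z$ either extends $x$ or is incomparable with $x$, so the answer is determined.
- *Case 2: they are incomparable, and some branch through $w$ misses both.* Start with $(0,0)$. When this becomes impossible, $z$ is not an initial segment of $w$. So $z$ is comparable with at most one of $x$ and $y$, and only one of $(1,0)$ and $(0,1)$ remains.
- *Case 3: they are incomparable, and every branch through $w$ meets one of them.* Start with $(1,0)$. When this becomes impossible, $z$ is incomparable with $x$, and so is not an initial segment of $w$. If $z$ extends $w$, only $(0,1)$ remains. Otherwise only $(0,0)$ remains.

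In each case there is at most one mind change. □

We can now prove the main result. Taking $f$ constant in the implication from (c) to (b) already yields [JMS13, Theorem 13], with a stronger conclusion.

**Theorem 15.** *For every function $f:\mathbb N\to\mathbb N$, the following are equivalent.*

*(a) Every $f$-classifiable class is Ex-learnable.*

*(b) Every $f$-classifiable class has a well behaved Ex-learner.*

*(c) $f$ is slow, or $f(n)=0$ for some $n\ge1$, or $f(n)\le1$ for some $n\ge3$.*

*Moreover, every $f$-classifiable class is learnable by a general learner iff (c) holds with $n\ge2$ in place of $n\ge3$. This last equivalence holds for each of Ex, BC and BC$^*$.*

*Proof.* Assume (c), and let $C$ witness that $\mathcal L$ is $f$-classifiable. If $f$ is slow, apply Theorem 11. For the other cases, note that by consistency $C$ locks on every member that has a finite subset contained in no other member.

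If $f(n)=0$ with $n\ge1$, the initial answers to tasks of length $n$ are correct for all members. So there is at most one member, and Proposition 10 applies. If $f(n)\le1$ with $n\ge3$, Proposition 10 applies by part 1 of Theorem 13. Thus (c) implies (b), which clearly implies (a).

Suppose that (c) fails. Then some recursive $g\le f$ tends to infinity. Also $f(1),f(2)\ge1$ and $f(n)\ge2$ for $n\ge3$. Raising $g$ to these minimum values where necessary keeps it recursive and below $f$. By Theorem 14, (a) fails.

For general learners, sufficiency follows from the above and part 2 of Theorem 13. If the modified condition fails, we can also arrange $g(2)\ge2$. Parts 2 and 3 of Theorem 8 then give an $f$-classifiable class that no general learner BC$^*$-learns. □

Finally, we show that unbounded slow functions cover new classes. For the function $f$ of Example 4, the class below is learnable by Theorem 15, yet none of its classifiers satisfies the hypotheses of [JMS13, Theorem 13]. The finite sets in the proof resemble those of [JMS13, Example 6].

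**Theorem 16.** *Let $f\ge4$ tend to infinity. Then some $f$-classifiable class has no strongly consistent and conservative classifier with a constant bound on mind changes.*

*Proof.* Put $F_j=\{2x\mid x<j\}\cup\{2j+1\}$ and $P_h=\{2x\mid x\in R_h\}$. Let $\mathcal K_k$ consist of all $F_j$ and of those $P_h$ with $h(i)=0$ for all $i\ge k$. Take disjoint copies of these classes, one copy of $\mathcal K_k$ for each pair $(k,r)$, using the map $x\mapsto c((k,r,x))$.

We first classify the class consisting of $\emptyset$ and the members of all copies. As in Theorem 8, its possible answers can be computed. Start with $\emptyset[\tau]$. The first datum reveals $(k,r)$, and we then use the coordinates of that copy, answering $0$ outside it.

Let $m$ be largest such that $2m$ occurs in $\tau$, with $m=0$ if there is no such number. When the data lie in some $P_h\in\mathcal K_k$, let $z$ be the longest sequence such that $2c(z)$ has appeared, and put $P=P_{z\diamond0^\infty}$. We use the lazy classifier whose rule follows the first applicable clause.

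1. If some $2j+1$ has appeared, choose $F_j[\tau]$.
2. If no $P_h\in\mathcal K_k$ contains the data, choose $(2\mathbb N)[\tau]$, which equals $F_j[\tau]$ for large $j$.
3. If $\mathrm{len}(\tau)\ge r$ and $P[\tau]\ne(2\mathbb N)[\tau]$, choose $P[\tau]$.
4. If all data are below $2m$, choose $F_m[\tau]$.
5. Otherwise choose $P[\tau]$.

Each choice is possible. In clause 5 some datum is at least $2m$, so all $P_h$ containing the data agree on $\tau$.

The classifier is correct on $\emptyset$, and it is correct on $F_j$ once $2j+1$ appears. On a text for $P_h$, eventually only $P_h[\tau]$ and $(2\mathbb N)[\tau]$ are possible. If these differ, the latter is not the initial answer and is never chosen by clauses 3 to 5, while clauses 1 and 2 do not apply. So the classifier converges correctly. For fixed nonempty data and large $\tau$, one fixed clause among 1 to 3 applies. Proposition 6 therefore gives strong consistency.

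An answer chosen by clause 1, 2, 4 or 5 stays possible for as long as that clause can still apply. So each of these clauses causes at most one mind change. Between two adoptions by clause 3, the data must leave the earlier $P$, so $z$ gains a nonzero entry. Hence clause 3 causes at most $k+1$ mind changes. In total there are at most $4$ mind changes if $\mathrm{len}(\tau)<r$, and at most $k+5$ otherwise.

Choose $r_k$ such that $f(n)\ge k+5$ for all $n\ge r_k$. Let $\mathcal L$ consist of $\emptyset$ and the members of the copies $(k,r_k)$, $k\in\mathbb N$. For nonempty data for $\mathcal L$, this restriction does not change the possible answers, and the initial answer is still possible for empty data. So the same classifier shows that $\mathcal L$ is $f$-classifiable.

Now let $C$ be any strongly consistent and conservative classifier for $\mathcal L$, and work in the copy $(k,r_k)$. Let $\mathrm{len}(z)<k$, and let $\sigma$ list the doubled codes of the initial segments of $z$. We claim that $2c(z\diamond a)\notin X_\sigma$ for some $a$.

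Suppose otherwise. Given $x$, take a large task that includes $2x$ and two numbers of the form $2c(z\diamond a)$ above $2x$. A member agreeing with $X_\sigma$ on this task contains both of the latter, so it is an $F_j$ with $j>x$. Hence $2x\in X_\sigma$. Thus $X_\sigma\supseteq2\mathbb N\supsetneq P_{z\diamond0^\infty}$, contradicting Proposition 9.

Starting from $z=()$, we can therefore extend $\sigma$ successively $k$ times, staying within a member of $\mathcal L$ and changing $X_\sigma$ each time. So $C$ makes at least $k$ mind changes on all large tasks. Since $k$ is arbitrary, $C$ obeys no constant bound. □

## 6 Conclusion

We have determined all bounds on mind changes, as functions of the length of the task, under which strongly consistent and conservative classification implies Ex-learning. Apart from the trivial case of no mind change, either the bound lies above no recursive function tending to infinity, or it allows only one mind change at some length of at least three. In both cases the learner can be well behaved. For general learners, length two takes the place of length three.

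These results also settle the question for computable BC-learners, except when $f$ is not slow, $f(1)\ge1$, $f(2)=1$ and $f(n)\ge2$ for all $n\ge3$. We leave that case open.

## References

[Ang80] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BBD+20] Julian Berger, Maximilian Böther, Vanja Doskoč et al. Learning languages with decidable hypotheses. arXiv:2011.09866, 2020.

[CKSS04] John Case, Efim Kinber, Arun Sharma and Frank Stephan. On the classification of recursive languages. *Information and Computation*, 192:15–40, 2004.

[CL82] John Case and Chris Lynes. Machine inductive inference and language identification. In *Proceedings of ICALP 1982*, volume 140 of *Lecture Notes in Computer Science*, pages 107–115. Springer, 1982.

[CS83] John Case and Carl H. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

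[GM98] William Gasarch and Georgia Martin. *Bounded Queries in Recursion Theory*. Birkhäuser, 1998.

[Gol67] E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[JK12] Sanjay Jain and Efim Kinber. Mind change speed-up for learning languages from positive data. In *Proceedings of STACS 2012*, volume 14 of *LIPIcs*, 2012.

[JMS13] Sanjay Jain, Eric Martin and Frank Stephan. Learning and classifying. *Theoretical Computer Science*, 482:73–85, 2013. Preliminary version in *Proceedings of ALT 2011*. Statement numbers refer to the full version.

[KS95] Efim Kinber and Frank Stephan. Language learning from texts: mindchanges, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.

[LZ96] Steffen Lange and Thomas Zeugmann. Set-driven and rearrangement-independent learning of recursive languages. *Mathematical Systems Theory*, 29:599–634, 1996.

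[OW82] Daniel Osherson and Scott Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.

[Smi82] Carl H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29(4):1144–1165, 1982.

[WS95] Rolf Wiehagen and Carl H. Smith. Generalization versus classification. *Journal of Experimental and Theoretical Artificial Intelligence*, 7:163–174, 1995.
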